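\documentclass[a4paper]{article}
\usepackage{amssymb, amsthm, amsmath, dsfont, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\Tstar}{\mathcal{T}^*}
\newcommand{\Sstar}{\mathcal{S}^*}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\I}{\mathds{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\htau}{\widehat\tau}
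\newcommand{\hsi}{\widehat\sigma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}

\title{On the Scaling Limit of Discrete-Time Dynkin Games\\ at a Diffusive Crossing of the Payoff Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum Dynkin game with unordered payoffs, the reward for stopping first may overtake the reward for stopping second. We find the scaling limit of the game at this crossing when play is restricted to a grid of mesh $h\to0$. The filtration is Brownian and the payoffs have diffusive regularity. We assume that they cross as It\^o processes with non-zero relative volatility, and that the continuous-time value has a slope $\theta\in[0,1]$ relative to them at the crossing. These assumptions are verified for smooth transversal crossings of Lipschitz payoffs of non-degenerate diffusions, in any dimension.

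We prove that the difference between the discrete-time and continuous-time values, divided by $h^{1/3}$, converges. The limit is expressed through the single equation $w''=w(w-x)^+$. We also find the limit of equilibrium play, on the event that the value touches neither payoff before the crossing, $0<\theta<1$, and the tie payoff at the crossing differs from the other two. There the min-player stops first with limiting probability $\theta$, in every backward induction equilibrium, and the rescaled stopping position has an explicit limit law.
\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{Dy}, a max-player and a min-player each choose a stopping time, and the earlier of the two ends the game. The max-player receives $X$ if he stops alone, $Y$ if his opponent stops alone, and $Z$ in a tie. The classical theory \cite{LM} and its application to game options \cite{K0} take $X\le Z\le Y$. Without this order a value still exists in randomised stopping times, both in discrete time \cite{Ya,RSV} and in continuous time \cite{TV,LS}. Markovian approximate equilibria for one-dimensional diffusions are constructed in \cite{CL}. Guo \cite{Guo} characterised, separately in the two time settings, the games in which pure stopping times suffice in every subgame.

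We study the passage from one time setting to the other. The critical moment is the first time $\rho$ at which $X$ catches up with $Y$. In continuous time the game is then worth $X_\rho$, whatever $Z_\rho$ may be, because a player who fears a tie can avoid it by a short random delay. On a grid this escape has a price. Moreover, the continuous-time value does not tell us who stops, a difficulty familiar from preemption games \cite{FT,RS}.

Both questions are answered by one boundary layer. Suppose that the payoffs have diffusive regularity in a Brownian filtration and that $Y-X$ has variance rate $a_\rho>0$ at the crossing. Suppose also that the continuous-time value $V$ satisfies $(V-X)/(Y-X)\to\theta$ there. The precise hypotheses are Assumptions \ref{ass:reg} and \ref{ass:cross}. In the simplest case, where $Z_\rho>X_\rho$ and $X<V<Y$ before $\rho$, the value on a grid of mesh $h$ in $[0,T]$ is
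\[
V^h_0=V_0+h^{1/3}\,\E\Big(\big(\tfrac12a_\rho(Z_\rho-X_\rho)\big)^{1/3}c(\theta)\,\I_{\{\rho<T\}}\Big)+o(h^{1/3}).
\]
The function $c$ does not depend on the model. It is defined by
\[
w''=w(w-x)^+,\quad w\ge0,\quad w(-\infty)=0,\quad w(x)=\theta x+c(\theta)+o(1)\ \text{ as }x\to\infty,
\]
and it is positive on $(0,1)$. When $0<\theta<1$, the same function $w$ describes the equilibrium. While $Y-X$ is of order $h^{1/3}$, the max-player stops at the rescaled rate $(w-x)^+$ and the min-player at the rate $w\I_{\{w>x\}}$. In the limit the min-player stops first with probability $\theta$.

Section \ref{sec:games} sets up the two games. In Section \ref{sec:value} we prove the expansion of the value, Theorem \ref{thm:value}. It allows early stopping, non-unique optimal stopping times and any position of $Z_\rho$. Section \ref{sec:play} gives the limit of equilibrium play, Theorem \ref{thm:play}, including the asymptotic probability of a tie when $Z$ stays away from the interval between $X$ and $Y$. Neither theorem uses a Markov property. In Section \ref{sec:diff} we verify their assumptions for diffusions.

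The published discretisation estimates known to us concern ordered payoffs; see Kifer \cite{K1,K2}. The closest results in spirit are the continuity corrections of Chernoff \cite{Ch} and of Broadie, Glasserman and Kou \cite{BGK}, which come from random walk overshoots on the scale $h^{1/2}$. Our layer is wider and its equation is nonlinear. We borrow the random delay from Laraki and Solan \cite{LS}, and the argument for marginal values from Mills \cite{Mi}. On $\{w>x\}$ the substitution $y=w-x/2$ gives $y''=y^2-x^2/4$, an equation from combustion theory studied by Holmes \cite{Ho}.

We do not treat non-zero-sum games, payoffs with jumps, or tree approximations of the filtration.

\section{Continuous-Time and Discrete-Time Games}\label{sec:games}

Let $\FF$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ on $[0,T]$. Let $X,Y,Z$ be continuous adapted processes with $X_0<Y_0$. The payoff is
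\[
R(\tau,\si)=\I_{\{\tau<\si\}}X_\tau+\I_{\{\si<\tau\}}Y_\si+\I_{\{\tau=\si<T\}}Z_\tau+\I_{\{\tau=\si=T\}}\xi .
\]
This is the game of \cite{Guo} with all three processes reset to $\xi$ at $T$. As there, put $L=X\wedge Z$ and $U=Y\vee Z$. We also write
\begin{gather*}
A=X\wedge U,\qquad B=Y\vee L,\qquad D=Y-X,\\
\Lambda=\dist\big(Z,[X\wedge Y,X\vee Y]\big),\qquad \rho=\inf\{t:D_t\le0\}\wedge T .
\end{gather*}
Where $D\ge0$ we have $A=X$ and $B=Y$. Where $D\le 0$, both $A$ and $B$ equal the median of $X,Y,Z$. The terminal payoff $\xi$ is $\Filt_T$-measurable and satisfies $A_T\le\xi\le B_T$.

For $s\le T$ and $t\ge s$, let $\osc(s,t)$ be the largest of $|X_u-X_s|$, $|Y_u-Y_s|$ and $|Z_u-Z_s|$ over $u\in[s,t\wedge T]$. The following assumption is in force throughout.

\begin{assumption}\label{ass:reg}
There is a random variable $N\ge1$ with finite moments of all orders such that, for all such $s$ and $t$,
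\[
\osc(s,t)\le N(t-s)^{2/5},\qquad \E\big(\osc(s,t)\,|\,\Filt_s\big)\le \E(N\,|\,\Filt_s)\,(t-s)^{1/2}.
\]
\end{assumption}

From now on $N$ denotes a random variable with finite moments of all orders which does not depend on the mesh and may change from line to line. By Doob's inequality, $\sup_t\E(N\,|\,\Filt_t)$ is again of this kind.

By \emph{symmetry} we mean the substitution $(X,Y,Z,\xi)\mapsto(-Y,-X,-Z,-\xi)$. It exchanges the players, replaces $(A,B)$ by $(-B,-A)$, and preserves $D$ and $\Lambda$.

\subsection{Continuous-Time Game}

Let $V$ be the value process of the ordered game with lower payoff $A$, upper payoff $B$ and terminal payoff $\xi$. Laraki and Solan \cite{LS} show that the game with payoff $R$ has a value in randomised stopping times, equal to that of the ordered game frozen at $\rho$. This value is $V_0$. We collect the standard properties of $V$.

\begin{proposition}\label{prop:known}
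(i) The process $V$ is continuous, $A\le V\le B$, and $V_T=\xi$.

\noindent(ii) From any stopping time, $V$ is a submartingale until it first equals $A$, and a supermartingale until it first equals $B$.

\noindent(iii) There are continuous increasing processes $K^+,K^-$ on $[0,\rho)$, starting at $0$, such that $V+K^+-K^-$ is a local martingale on $[0,\rho)$. They increase only on $\{V=A\}$ and $\{V=B\}$, respectively.
\end{proposition}

\begin{proof}
For $\eta>0$ the game with payoffs $A$ and $B+\eta$ has a continuous value \cite{HH}, which is within $\eta$ of $V$. This gives (i). Part (ii) holds with the first times at which $V\le A+\eta$ and $V\ge B-\eta$; see \cite{LM} or \cite[Proposition 3.7]{Guo}. By continuity we may let $\eta\to0$. Since $A<B$ on $[0,\rho)$, the alternating hitting times of $A$ and $B$ do not accumulate before $\rho$. The Doob--Meyer decomposition between these times gives (iii).
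\end{proof}

We set $K^\pm_\rho=K^\pm_{\rho-}$. Note that $|V-X|\le|D|$.

\subsection{Discrete-Time Game}

Let $h=T/k$ with $k$ a large integer, and write
\[
\ep=h^{1/3}.
\]
All limits in $h$ are taken as $k\to\infty$. We will often use that $h^{2/5}=o(\ep)$. The players may stop only on the \emph{dates} $0,h,\dots,T$, and $\lceil t\rceil$ denotes the first date not earlier than $t$.

\begin{definition}\label{def:grid}
Set $V^h_T=\xi$ and, for dates $t<T$,
\[
P_t=\E(V^h_{t+h}\,|\,\Filt_t),\qquad V^h_t=\val\begin{pmatrix}Z_t&X_t\\ Y_t&P_t\end{pmatrix}.
\]
The max-player chooses the row, and the first row and column stand for stopping. A \emph{backward induction equilibrium} is an adapted choice of optimal stopping probabilities in these matrix games, $p^h_t$ for the max-player and $q^h_t$ for the min-player. Independent coin tosses turn them into randomised stopping times $\htau$ and $\hsi$, equal to $T$ if the player has not stopped earlier.
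\end{definition}

By backward induction, $V^h_t$ is the value in randomised stopping times of the grid game started at $t$, and the above strategies are optimal in every subgame (see \cite{Ya,RSV}). Unlike $V$, the process $V^h$ may leave $[A,B]$. We put
\[
d^h_t=\dist\big(V^h_t,[A_t,B_t]\big).
\]

\begin{lemma}\label{lem:one}
At each date $t<T$, with the index $t$ omitted, the following hold.

\noindent(i) We have $V^h\ge L$. If $V^h>A$ then $V^h\le P$, and if $V^h<B$ then $V^h\ge P$. If $X<V^h<Y$ then $p^h=q^h=0$.

\noindent(ii) Suppose $Z>X\vee Y$. Then $X\le V^h<Z$ and
\begin{gather}\label{eq:step}
P-V^h=\frac{(V^h-X)(V^h-Y)^+}{Z-V^h}-(X-P)^+ .
\end{gather}
Moreover $q^h\le (V^h-X)/(Z-X)$, with equality if $V^h>Y$. If $V^h>X$ then $p^h=(V^h-Y)^+/(Z-Y)$. In particular $p^h\wedge q^h\le d^h/\Lambda$.
\end{lemma}

\begin{proof}
(i) The first row gives $V^h\ge L$. The two columns give $V^h\le U$ and $V^h\le X\vee P$, so $V^h>P$ implies $V^h\le A$. The statement about $B$ is symmetric. If $X<V^h<Y$, then $V^h=P$, and optimality requires $p^hX+(1-p^h)P\ge P$. Hence $p^h=0$, and likewise $q^h=0$.

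\noindent(ii) If $P\le X$, the entry $X$ is a saddle point. If $X<P\le Y$, the entry $P$ is a saddle point and $p^h=0$ as in (i). If $P>X\vee Y$, the game is completely mixed, $X\vee Y<V^h<Z\wedge P$, and
\[
(Z-V^h)(P-V^h)=(V^h-X)(V^h-Y).
\]
In this last case $q^hZ+(1-q^h)X=V^h=p^hZ+(1-p^h)Y$. In every case $q^hZ+(1-q^h)X\le V^h$. These facts give \eqref{eq:step} and the statements on $p^h$ and $q^h$. For the final bound, use $q^h$ if $X\ge Y$ or $V^h=X$, and use $p^h$ otherwise.
\end{proof}

\subsubsection{Auxiliary Results}

The next lemma is a quantitative form of the random delay in \cite{LS}.

\begin{lemma}\label{lem:delay}
For every $m\ge1$ with $m\ep\le1/2$ and every date $t$,
\begin{gather}\label{eq:delay}
\frac{d^h_t}{\ep}\le\Big(m\Lambda_t-\frac{D_t^+}{2\ep}\Big)^++\frac{N}{\sqrt m},
\end{gather}
where $N$ does not depend on $m$. In particular $d^h\le N\ep$.
\end{lemma}

\begin{proof}
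Let $t<T$ and $q=m\ep$. Let $J$ be independent of $\Filt_T$ with $\P(J=j)=q(1-q)^j$ for $j\ge0$. If $Z_t\le X_t$, then $V^h_t\le U_t=B_t$. If $Z_t>X_t$, then $B_t=X_t\vee Y_t$, and we let the min-player stop at $(t+Jh)\wedge T$.

Fix the path and the date chosen by the max-player. In the payoff, replace $X,Y,Z$ by their values at $t$, and replace $\xi$ by $B_t$. Since $\xi\le B_T$, this lowers the payoff by at most $\osc(t,t+Jh)$. The average over $J$ of the new payoff is a convex combination of $Y_t$, $B_t$ and
\[
(1-q)X_t+qZ_t\le B_t+q\Lambda_t-(1-q)D_t^+ .
\]
By Assumption \ref{ass:reg}, $\E(\osc(t,t+Jh)\,|\,\Filt_t)\le N\sqrt{h/q}=N\ep/\sqrt m$. Thus $(V^h_t-B_t)/\ep$ is at most the right side of \eqref{eq:delay}. The bound for $A_t-V^h_t$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\alpha\le\beta$ be stopping times with values in the grid.

\noindent(i) Let $\si\ge\alpha$ be a stopping time with $V_\si=B_\si$ on $\{\si<T\}$. Let $\tau^h$ be the first date from $\alpha$ onwards at which $V^h\le A$, or $T$ if there is none. Put $\gamma=\tau^h\wedge\si\wedge\beta$. Then
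\[
V^h_\alpha\le\E\Big(V_\gamma+(V^h_\beta-V_\beta)\I_{\{\gamma=\beta\}}+\max_{\alpha\le t\le\beta}d^h_t+Nh^{2/5}\,\Big|\,\Filt_\alpha\Big).
\]
(ii) We have
\begin{gather}\label{eq:comp}
|V^h_\alpha-V_\alpha|\le\E\Big(|V^h_\beta-V_\beta|+\max_{\alpha\le t\le\beta}d^h_t+Nh^{2/5}\,\Big|\,\Filt_\alpha\Big),
\end{gather}
and consequently
\begin{gather}\label{eq:apriori}
\max_t|V^h_t-V_t|\le N\ep .
\end{gather}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:one}(i), $V^h$ is a submartingale from $\alpha$ to $\tau^h$. Hence $V^h_\alpha\le\E(V^h_{\lceil\gamma\rceil}\,|\,\Filt_\alpha)$. There are three cases.
\begin{itemize}
\item If $\gamma=\beta$, then $V^h_{\lceil\gamma\rceil}=V_\gamma+V^h_\beta-V_\beta$.
\item If $\gamma=\tau^h<\beta$, then $V^h_{\lceil\gamma\rceil}\le A_\gamma\le V_\gamma$.
\item If $\gamma=\si<\beta$, then $V^h_{\lceil\gamma\rceil}\le B_{\lceil\si\rceil}+d^h_{\lceil\si\rceil}\le V_\gamma+Nh^{2/5}+d^h_{\lceil\si\rceil}$.
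\end{itemize}
(ii) Let $\si$ be the first time from $\alpha$ onwards at which $V=B$, or $T$. Then $\E(V_\gamma\,|\,\Filt_\alpha)\le V_\alpha$, so (i) and symmetry give \eqref{eq:comp}. Taking $\beta=T$ and using Lemma \ref{lem:delay} gives \eqref{eq:apriori}.
\end{proof}

\section{Asymptotics of the Value}\label{sec:value}

On $\{D>0\}$ define $\Theta=(V-X)/D$, which takes values in $[0,1]$. The following assumption is in force in this section and the next.

\begin{assumption}\label{ass:cross}
(i) Almost surely on $\{\rho=T\}$ we have $D_T>0$.

\noindent(ii) There are It\^o processes $\wt X,\wt Y$ whose drift and diffusion coefficients are bounded by $N$. Their difference $\wt D=\wt Y-\wt X$ satisfies $d\langle\wt D\rangle_t=a_t\,dt$ with $a$ continuous and adapted. Almost surely on $\{\rho<T\}$, we have $a_\rho>0$ and $(X,Y)=(\wt X,\wt Y)$ in a neighbourhood of $\rho$.

\noindent(iii) Almost surely on $\{\rho<T\}$, $\Theta_t$ has a limit $\theta$ as $t\to\rho$, from both sides, within $\{t:D_t>0\}$.
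\end{assumption}

The processes $\wt X,\wt Y$ are there to allow kinks in the payoffs away from the crossing. The slope $\theta$ is $\Filt_\rho$-measurable, and symmetry replaces it by $1-\theta$.

\subsection{Boundary Layer Profile}

Put $F(x,w)=w^+(w-x)^+$, so that the numerator in \eqref{eq:step} is $F(D,V^h-X)$. The function $F$ is locally Lipschitz, homogeneous of degree two, and non-decreasing in $w$. For $w,\bar w\ge0$,
\begin{gather}\label{eq:mono}
F(x,w)-F(x,\bar w)=r\,(w-\bar w)\quad\text{for some } r\ge x^-.
\end{gather}
Indeed, for $x<0$ one can take $r=w+\bar w-x$.

To see which equation to expect, insert $V^h-X=\delta w(D/\delta)$ into \eqref{eq:step}. Formally the left side is $a_\rho hw''/(2\delta)$ and the right side is $\delta^2F/(Z_\rho-X_\rho)$. This suggests $w''=F(x,w)$ with $\delta^3=a_\rho(Z_\rho-X_\rho)h/2$.

\begin{lemma}\label{lem:ode}
For each $\theta\in[0,1]$ there is a unique non-negative solution $w_\theta\in C^2(\R)$ of $w''=F(x,w)$ such that $w-\theta x^+$ is bounded.

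\noindent(i) We have $\theta x^+\le w_\theta\le\theta x^++3$ and $0\le w_\theta'\le\theta$. The map $(\theta,x)\mapsto w_\theta(x)$ is continuous.

\noindent(ii) The limit $c(\theta)=\lim_{x\to\infty}(w_\theta(x)-\theta x)$ exists, and $c(0)=c(1)=0$.

\noindent(iii) If $0<\theta<1$, then $w_\theta>0$ and $w_\theta(x)-x$ is strictly decreasing, with a zero $x_\theta>0$. The function $w_\theta$ is affine on $[x_\theta,\infty)$, and $c(\theta)=(1-\theta)x_\theta>0$.
\end{lemma}

\begin{proof}
Solve the equation on $[-n,n]$ with boundary values $\theta x^+$, by minimising the associated convex energy. The functions $0$ and $\theta x$ are solutions. Let $\psi''=(1-|x|)^+$ with $\psi=x^+$ for $|x|\ge1$. Then $\theta\psi+2$ is a supersolution, since $F(x,\theta\psi+2)\ge2$ on $[-1,1]$. By the maximum principle our solution lies between $\theta x^+$ and $\theta\psi+2\le\theta x^++3$. A subsequential limit as $n\to\infty$ is a solution on $\R$ with these bounds.

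Any solution as in the statement is convex, so $0\le w'\le\theta$. It tends to $0$ at $-\infty$, because a positive limit would force $w''\to\infty$. For two solutions, $|w-\bar w|$ is convex and bounded, hence constant, hence zero. Continuity in $\theta$ follows from uniqueness and the uniform bounds by compactness. This proves (i).

The function $w_\theta-\theta x$ is non-increasing and non-negative, so $c(\theta)$ exists. We have $w_0=0$, and $c(1)>0$ would force $w_1''\to\infty$ at $+\infty$. This proves (ii).

Let $0<\theta<1$. A zero of $w_\theta$ would also be a zero of $w_\theta'$, giving $w_\theta\equiv0$, which is impossible. The function $w_\theta-x$ decreases strictly from $+\infty$ to $-\infty$, and $w_\theta''=0$ to the right of its zero $x_\theta=w_\theta(x_\theta)>0$. This proves (iii).
\end{proof}

\begin{definition}\label{def:kappa}
On $\{\rho<T\}$ put $\lambda=Z_\rho-X_\rho$, $\ell=(a_\rho|\lambda|/2)^{1/3}$ and
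\[
\kappa=\begin{cases}\ell\,c(\theta),&\lambda\ge0,\\ -\ell\,c(1-\theta),&\lambda<0.\end{cases}
\]
On $\{\rho=T\}$ put $\kappa=0$. Thus $\{\kappa\ne0\}=\{\rho<T,\ \lambda\neq0,\ 0<\theta<1\}$.
\end{definition}

\subsection{Inside the Layer}\label{sec:layer}

Fix $n\ge1$. Let $\beta$ be the first date at which $D\le n\ep$, or $T$ if there is none. The process $D$ is positive on $[0,\rho)$ and moves by at most $Nh^{2/5}$ in one step. Hence, almost surely, $\beta=T$ for small $h$ on $\{\rho=T\}$, while on $\{\rho<T\}$,
\begin{gather}\label{eq:beta}
\beta<\rho\ \text{ for small }h,\qquad \beta\to\rho,\qquad D_\beta/\ep\to n .
\end{gather}
We freeze the parameters at $\beta$. Fix $\eta\in(0,1)$, put $\lambda_h=Z_\beta-X_\beta$ and $a_h=a_\beta$, and let
\[
\cE=\big\{\beta<T,\ D_\beta>0,\ (X_\beta,Y_\beta)=(\wt X_\beta,\wt Y_\beta),\ \lambda_h>\eta,\ a_h>\eta\big\}\in\Filt_\beta .
\]
Until the end of the proof of Proposition \ref{prop:layer}, all random quantities are understood to be multiplied by $\I_\cE$. Put
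\[
\theta_h=\Theta_\beta,\qquad \ell_h=(a_h\lambda_h/2)^{1/3},\qquad\delta=\ell_h\ep .
\]
Then $(\eta^2/2)^{1/3}\le\ell_h\le N$. For $t\ge\beta$ let $x_t=\wt D_t/\delta$ and $H_t=\delta w_{\theta_h}(x_t)$. At dates, let
\[
G_t=V^h_t-\wt X_t,\qquad\Delta_t=G_t-H_t .
\]
For $M\ge0$, let $\gamma_M$ be the first date $t\ge\beta$ at which one of the following occurs:
\[
t\ge(\beta+M\ep^2)\wedge T,\qquad (X_t,Y_t)\ne(\wt X_t,\wt Y_t),\qquad Z_t-(X_t\vee Y_t\vee V^h_t)<\eta/2 .
\]
By \eqref{eq:apriori}, \eqref{eq:beta} and continuity, the following holds almost surely for all small $h$ for which $\cE$ occurs: $\gamma_M=\lceil\beta+M\ep^2\rceil<T$, and the last two alternatives do not occur at any date of $[\beta,\gamma_M]$.

Let $W^h$ be the Dambis--Dubins--Schwarz Brownian motion of the martingale part of $u\mapsto\ep^{-1}(\wt D_{(\beta+\ep^2u)\wedge T}-\wt D_\beta)$, on an enlarged space. It is independent of $\Filt_\beta$. On bounded intervals the clock of this martingale is $a_hu+o(1)$ and the rescaled drift is $O(N\ep)$. Hence, for every $M$,
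\begin{gather}\label{eq:dds}
\sup_{u\le M}\big|\ep^{-1}\wt D_{(\beta+\ep^2u)\wedge T}-n-W^h(a_hu)\big|\to0\quad\text{in probability.}
\end{gather}

\begin{proposition}\label{prop:layer}
For every $m\ge0$, we have $\ep^{-1}\max_{\beta\le t\le\gamma_m}|\Delta_t|\to0$ in probability.
\end{proposition}

\begin{proof}
Fix $M>m$. Write $w=w_{\theta_h}$ and $\gamma=\gamma_M$, and let $\mu^X,\mu^D$ be the drifts of $\wt X,\wt D$. By Kolmogorov's criterion, $\wt X$ and $\wt Y$ are $\frac25$-H\"older with constant $N$. By the Burkholder--Davis--Gundy inequality,
\[
D^*=\ep^{-1}\sup_{\beta\le u\le\gamma}|\wt D_u|
\]
is bounded in every $L^p$, uniformly in $h$.

\emph{Step 1: the equation for $\Delta$.} At dates $t\in[\beta,\gamma)$ Lemma \ref{lem:one}(ii) applies, so $G_t\ge0$. By homogeneity and the choice of $\delta$,
\[
\frac{a_hh}{2\delta}\,w''(x_t)=\frac{F(D_t,H_t)}{\lambda_h}.
\]
Combining \eqref{eq:step} with It\^o's formula for $H$, we obtain
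\begin{gather}\label{eq:Delta}
\E(\Delta_{t+h}\,|\,\Filt_t)=\Delta_t+\frac{F(D_t,G_t)-F(D_t,H_t)}{\lambda_h}+e_t,
\end{gather}
where $e_t=e^1_t-e^2_t-e^3_t-e^4_t$ and
\begin{align*}
e^1_t&=F(D_t,G_t)\Big(\frac1{Z_t-V^h_t}-\frac1{\lambda_h}\Big),\qquad e^2_t=(X_t-P_t)^+,\\
e^3_t&=\E\Big(\int_t^{t+h}\big(\mu^X_u+w'(x_u)\mu^D_u\big)\,du\,\Big|\,\Filt_t\Big),\\
e^4_t&=\frac1{2\delta}\,\E\Big(\int_t^{t+h}\big(a_uw''(x_u)-a_hw''(x_t)\big)\,du\,\Big|\,\Filt_t\Big).
\end{align*}

\emph{Step 2: the errors.} We show that
\begin{gather}\label{eq:err}
\E\sum_{\beta\le t<\gamma}|e_t|=o(\ep).
\end{gather}
The sum has at most $M/\ep+1$ terms.

By \eqref{eq:apriori} and $|V-X|\le|D|$, we have $F(D_t,G_t)\le\ep^2(N+2D^*)^2$. The second factor in $e^1_t$ is bounded by $2/\eta$ and tends to zero almost surely, uniformly in $t$. So $e^1$ contributes $o(\ep)$. Since $|e^3_t|\le Nh$, the term $e^3$ contributes $O(\ep^2)$.

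For $e^2$, the bound $V^h_{t+h}\ge L_{t+h}$ gives
\[
e^2_t\le Nh+\E\big(|\wt X_{t+h}-L_{t+h}|\,\big|\,\Filt_t\big).
\]
We have $\wt X=L$ at the dates of $[\beta,\gamma)$. Hence $|\wt X_{t+h}-L_{t+h}|$ vanishes unless $t+h=\gamma$, and then it is at most $Nh^{2/5}$. So $e^2$ contributes $O(h^{2/5})$.

By Lemma \ref{lem:ode}(i) and the differential equation, $|w''(x)|\le C(1+x^2)$ and $|w''(x)-w''(y)|\le C(1+|x|+|y|)|x-y|$, uniformly in $\theta_h$. The integrand in $e^4$ is therefore bounded in absolute value by
\[
C_\eta N(1+D^*)^2\Big(\sup_{\beta\le u\le\gamma}|a_u-a_h|+h^{2/5}/\ep\Big),
\]
which tends to zero in $L^1$. Since $(\gamma-\beta)/\delta=O(\ep)$, the term $e^4$ contributes $o(\ep)$. This proves \eqref{eq:err}.

\emph{Step 3: the end of the window.} By \eqref{eq:apriori} and Lemma \ref{lem:ode}(i),
\begin{gather}\label{eq:end}
|\Delta_\gamma|\le N\ep+|V_\gamma-\wt X_\gamma-\theta_h\wt D_\gamma^+|,
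\end{gather}
where $N$ does not depend on $M$. At $\gamma$ the pairs $(X,Y)$ and $(\wt X,\wt Y)$ differ by at most $Nh^{2/5}$, so the last term is at most $(N+2D^*)\ep$. For small $h$ the two pairs agree at $\gamma$, and $Z_\gamma>X_\gamma\vee Y_\gamma$. The last term then vanishes if $D_\gamma\le0$, and equals $|\Theta_\gamma-\theta_h|D_\gamma$ if $D_\gamma>0$. By Assumption \ref{ass:cross}(iii), its expectation is $o(\ep)$.

\emph{Step 4: conclusion.} By \eqref{eq:mono} and \eqref{eq:Delta},
\begin{gather}\label{eq:sub}
(1+D_t^-/\lambda_h)\,|\Delta_t|\le\E\big(|\Delta_{t+h}|\,\big|\,\Filt_t\big)+|e_t|,\qquad\beta\le t<\gamma .
\end{gather}
Iterate this from $\gamma_m$ to $\gamma$. With \eqref{eq:err} and \eqref{eq:end} we get
\begin{gather}\label{eq:prod}
\ep^{-1}\E|\Delta_{\gamma_m}|\le\E\Big(N\prod_{\gamma_m\le t<\gamma}(1+D_t^-/\lambda_h)^{-1}\Big)+o(1).
\end{gather}
The product is at most $(1+\lambda_h^{-1}\sum_tD_t^-)^{-1}$. One date corresponds to a step $h/\ep^2=\ep$ in the variable $u$ of \eqref{eq:dds}, so
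\[
\sum_{\gamma_m\le t<\gamma}D_t^--\int_m^M\big(n+W^h(a_hu)\big)^-du\to0\quad\text{in probability.}
\]
The law of $W^h$ does not depend on $h$, and $\int_0^\infty(n+W^h(s))^-ds=\infty$ by recurrence. Also $a_h,\lambda_h\in[\eta,N]$. Hence the right side of \eqref{eq:prod} vanishes when we let $h\to0$ and then $M\to\infty$. Thus $\E|\Delta_{\gamma_m}|=o(\ep)$.

Finally, \eqref{eq:sub} shows that $|\Delta_t|+\sum_{\beta\le s<t}|e_s|$ is a submartingale from $\beta$ to $\gamma_m$. Its final expectation is $o(\ep)$, and Doob's maximal inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:entry}
There are levels $n=n_h\to\infty$ with $n_h\ep\to0$ such that the corresponding dates $\beta$ satisfy
\[
\ep^{-1}(V^h_\beta-V_\beta)\to\kappa\quad\text{and}\quad\ep^{-1}\max_{t\le\beta}d^h_t\to0\qquad\text{in }L^1 .
\]
\end{proposition}

\begin{proof}
First fix $n$. By \eqref{eq:apriori}, $\ep^{-1}(V^h_\beta-V_\beta)$ is dominated by $N$. We show that it has a limit $\kappa_n$ in probability, and hence in $L^1$. On $\{\rho=T\}$ the limit is $0$. On $\{\rho<T,\lambda>\eta,a_\rho>\eta\}$ the event $\cE$ occurs for small $h$, and Proposition \ref{prop:layer} gives
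\[
\frac{V^h_\beta-V_\beta}{\ep}=\frac{\Delta_\beta}{\ep}+\ell_h\big(w_{\theta_h}(x_\beta)-\theta_hx_\beta\big)\to\ell\big(w_\theta(n/\ell)-\theta n/\ell\big).
\]
As $\eta$ is arbitrary, this covers $\{\lambda>0\}$. The event $\{\lambda<0\}$ is symmetric.

On $\{\lambda=0\}$ the limit is $0$. To see this, apply \eqref{eq:comp} between $\beta$ and $\beta'=\beta\vee\lceil\rho\rceil$, and integrate over $\cE_0=\{\beta<T,\,|Z_\beta-X_\beta|\le\eta\}\in\Filt_\beta$. On $\{\rho<T\}$ and for small $h$,
\[
|V^h_{\beta'}-V_{\beta'}|\le d^h_{\beta'}+|D_{\beta'}|\le d^h_{\beta'}+Nh^{2/5},
\]
and $\Lambda\to|\lambda|$ uniformly on $[\beta,\beta']$. By \eqref{eq:delay} and the reverse Fatou lemma,
\[
\limsup_{h\to0}\ep^{-1}\E\big(|V^h_\beta-V_\beta|\I_{\cE_0}\big)\le2m\eta+2\,\E(N)/\sqrt m .
\]
On $\{\lambda=0\}$ the event $\cE_0$ occurs for small $h$. Letting $\eta\to0$ and then $m\to\infty$ proves the claim.

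By Lemma \ref{lem:ode}, $\kappa_n\to\kappa$ in $L^1$. So the first assertion holds if $n_h\to\infty$ slowly enough. Almost surely, for small $h$,
\begin{gather}\label{eq:far}
D_t\ge n_h\ep/2\quad\text{at all dates }t\le\beta .
\end{gather}
By \eqref{eq:delay}, the upper limit of $\ep^{-1}\max_{t\le\beta}d^h_t$ is then at most $N/\sqrt m$ for every $m$. Dominated convergence gives the second assertion.
\end{proof}

\subsection{Before the Layer}

By Proposition \ref{prop:entry}, reaching the layer is worth an extra $\kappa h^{1/3}$. A player who dislikes this amount may avoid it by stopping early, provided that this costs nothing at leading order. This leads to the following game.

\begin{definition}\label{def:marg}
Let $\Tstar$ be the set of stopping times $\tau\le\rho$ such that $K^+_\tau=0$, and $V_\tau=X_\tau$ on $\{\tau<\rho\}$. Let $\Sstar$ be the set of stopping times $\si\le\rho$ such that $K^-_\si=0$, and $V_\si=Y_\si$ on $\{\si<\rho\}$. The \emph{marginal game} has the payoff
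\[
J(\tau,\si)=\E\big(\kappa\,\I_{\{\tau=\si=\rho\}}\big),\qquad\tau\in\Tstar,\ \si\in\Sstar .
\]
It is played in mixed strategies, that is, in measurable families $(\tau_u)$ and $(\si_u)$ with $u$ uniform on $(0,1)$. Its lower and upper values are denoted by $\underline\Gamma\le\overline\Gamma$.
\end{definition}

The elements of $\Tstar$ and $\Sstar$ are optimal stopping times of the ordered game. The smallest element of $\Tstar$ is $\inf\{t:V_t=X_t\}\wedge\rho$ and the largest is $\bar\tau=\inf\{t:K^+_t>0\}\wedge\rho$. The corresponding statements hold for $\Sstar$.

We will use the compactness theorem of Baxter and Chacon \cite{BC}. Every sequence $(\tau_j)$ of $[0,T]$-valued stopping times has a subsequence, and a measurable family $(\tau_u)$ of stopping times, such that
\begin{gather}\label{eq:BC}
\E(\Phi_{\tau_j})\to\int_0^1\E(\Phi_{\tau_u})\,du
\end{gather}
for every measurable process $\Phi$ with continuous paths and $\E\sup_t|\Phi_t|<\infty$. The process $\Phi$ need not be adapted.

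\begin{proposition}\label{prop:upper}
We have $\limsup_{h\to0}\ep^{-1}(V^h_0-V_0)\le\underline\Gamma$.
\end{proposition}

\begin{proof}
Take $\beta$ from Proposition \ref{prop:entry}. The first two statements in \eqref{eq:beta} remain true. Let $\tau^h$ be as in Lemma \ref{lem:comp} with $\alpha=0$. Pass to a subsequence along which the upper limit is attained and \eqref{eq:BC} holds for the stopping times $\tau^h\wedge\rho$.

By \eqref{eq:apriori}, $V-X\le N\ep$ at $\tau^h$ on $\{\tau^h<\rho\}$. Apply \eqref{eq:BC} to the non-negative process $\Phi_t=(V_t-X_t)(\rho-t)^++(t-\rho)^+$. For almost every $u$ we find that $\tau_u\le\rho$, and $V=X$ at $\tau_u$ on $\{\tau_u<\rho\}$. Hence $\tau_u\wedge\bar\tau\in\Tstar$.

Fix $\si\in\Sstar$ and put $\gamma=\tau^h\wedge\si\wedge\beta$. Proposition \ref{prop:known}(iii) and localisation give $\E(V_\gamma)=V_0-\E(K^+_\gamma)$. By Lemma \ref{lem:comp}(i) and Proposition \ref{prop:entry},
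\begin{gather}\label{eq:main}
\ep^{-1}(V^h_0-V_0)+\ep^{-1}\E(K^+_\gamma)\le\E\big(\kappa\,\I_{\{\gamma=\beta\}}\big)+o(1).
\end{gather}
The first term is bounded, so $\E(K^+_\gamma)\to0$. On $\{\rho<T\}$ we have $K^+_\beta\to K^+_\rho$, and therefore $\P(\gamma=\beta,\,K^+_\rho>0,\,\rho<T)\to0$. On $\{\rho<T\}$ we also have $\I_{\{\beta\le\si\}}\to\I_{\{\si=\rho\}}$. Thus \eqref{eq:main} yields
\begin{gather}\label{eq:main2}
\ep^{-1}(V^h_0-V_0)\le\E\big(\zeta\,\I_{\{\beta\le\tau^h\}}\big)+o(1),\qquad\zeta=\kappa\,\I_{\{\si=\rho,\,K^+_\rho=0\}}.
\end{gather}

On $\{\kappa\ne0\}$ we have $\theta>0$, so there is a random time $\rho'<\rho$ with $\Theta\ge\theta/2$ on $[\rho',\rho)$. Then $\tau_u\notin[\rho',\rho)$. By \eqref{eq:far}, for small $h$ we have $V-X\ge\theta n_h\ep/4>N\ep$ at the dates of $[\rho',\beta]$, so $\tau^h\notin[\rho',\beta]$. Let
\[
\Phi_t=\zeta\,\min\big\{1,(t-\rho')^+/(\rho-\rho')\big\},
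\]
with $\Phi=0$ on $\{\kappa=0\}$. Then $\Phi_{\tau^h\wedge\rho}-\zeta\I_{\{\beta\le\tau^h\}}\to0$ in $L^1$, and $\Phi_{\tau_u}=\zeta\I_{\{\tau_u=\rho\}}$. By \eqref{eq:BC}, the right side of \eqref{eq:main2} converges to
\[
\int_0^1\E\big(\zeta\,\I_{\{\tau_u=\rho\}}\big)\,du=\int_0^1J(\tau_u\wedge\bar\tau,\si)\,du .
\]
The family $(\tau_u)$ does not depend on $\si$, so we may take the infimum over $\si\in\Sstar$.
\end{proof}

By symmetry, $\liminf_{h\to0}\ep^{-1}(V^h_0-V_0)\ge\overline\Gamma$. Since $\underline\Gamma\le\overline\Gamma$, all four quantities coincide. This is our first main result. To state it, let
\[
\cR=\{X_t<V_t<Y_t\text{ for all }t<\rho\}.
\]

\begin{theorem}\label{thm:value}
Under Assumptions \ref{ass:reg} and \ref{ass:cross}, the marginal game has a value $\Gamma$, and
\[
V^h_0=V_0+\Gamma\,h^{1/3}+o(h^{1/3}).
\]
(i) If $\Tstar$ and $\Sstar$ each have a single element, then $\Gamma=\E(\kappa\,\I_\cR)$.

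\noindent(ii) If $Z_\rho\ge X_\rho$ almost surely on $\{\rho<T\}$, then
\[
\Gamma=\E\big(\kappa\,\I_{\{K^+_\rho=0,\ V<Y\text{ on }[0,\rho)\}}\big)\ge\E(\kappa\,\I_\cR).
\]
\end{theorem}

\begin{proof}
Only the two formulas remain. In (i), the players use the smallest elements of $\Tstar$ and $\Sstar$. In (ii) we have $\kappa\ge0$, so the largest element of $\Tstar$ and the smallest element of $\Sstar$ are dominant strategies.
\end{proof}

\begin{remark}\label{rem:pure}
A non-zero $\Gamma$ shows that randomisation is needed in continuous time. Indeed, suppose that the continuous-time game has a value in pure stopping times, as it does under the condition of \cite[Theorem 3.15]{Guo}. That value is $V_0$. Take any stopping time $\si$ and any grid stopping time $\tau$. As in \cite[Lemma 3.10]{Guo}, let $\tau'$ equal $\tau$ on $\{\tau<\si\}$, equal $\si$ on $\{\tau\ge\si,\,Z_\si>Y_\si\}$, and equal $T$ elsewhere. On $\{\tau\ge\si,\,\si<T\}$ we have $R(\tau',\si)=U_\si$ and $R(\tau,\lceil\si\rceil)\le U_{\lceil\si\rceil}$. Elsewhere the two payoffs agree. Choosing $\si$ nearly optimal and using symmetry, we get $|V^h_0-V_0|\le\E(N)h^{2/5}$, so $\Gamma=0$.
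\end{remark}

\section{Asymptotics of Equilibrium Play}\label{sec:play}

For $0<\theta<1$, define the limiting stopping rates
\[
p_\theta(x)=(w_\theta(x)-x)^+,\qquad q_\theta(x)=w_\theta(x)\,\I_{\{x<x_\theta\}} .
\]
Let $\varphi_\theta$ be the positive increasing solution of $\varphi''=(p_\theta+q_\theta)\varphi$ which vanishes at $-\infty$, normalised by $\varphi_\theta'=1$ on $[x_\theta,\infty)$.

\begin{lemma}\label{lem:green}
(i) Let $\mathsf x_s=x+\sqrt2\,W'_s$, where $W'$ is a real Brownian motion and $x\ge x_\theta$. Put $\pi_s=\exp(-\int_0^s(p_\theta+q_\theta)(\mathsf x_r)\,dr)$. For every Borel function $\chi\ge0$ that vanishes on $[x_\theta,\infty)$,
\[
\E\int_0^\infty\chi(\mathsf x_s)\,\pi_s\,ds=\int_\R\chi\,\varphi_\theta .
\]
(ii) We have
\[
\int_\R q_\theta\varphi_\theta=\theta,\qquad\int_\R p_\theta\varphi_\theta=1-\theta,\qquad\int_\R p_\theta q_\theta\varphi_\theta=\frac{c(\theta)}3 .
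\]
\end{lemma}

\begin{proof}
We drop the index $\theta$.

\noindent(i) The Green function of the killed diffusion is $\varphi(x\wedge y)\psi(x\vee y)/(\varphi'\psi-\varphi\psi')$, where $\psi$ is the positive non-increasing solution \cite[Chapter II]{BS}. On $[x_\theta,\infty)$ the function $\psi$ is affine, hence constant. So the Green function equals $\varphi(y)$ for $y\le x_\theta\le x$.

\noindent(ii) Since $p+q\ge1$ for $x\le-1$, both $\varphi$ and $\varphi'$ decay exponentially at $-\infty$. Suppose that $u'$ is locally Lipschitz, that $u$ and $u'$ grow at most polynomially, and that $u$ is constant on $[x_\theta,\infty)$. Then
\[
\int_\R\big((p+q)u-u''\big)\varphi=\big[u\varphi'-u'\varphi\big]_{-\infty}^{\infty}=u(x_\theta).
\]
We have $w''=pq$, and $w'''=(p+q)w'-q$ away from $x_\theta$. For the three choices $u=1$, $u=w'$ and $u=w-xw'$, the expression $(p+q)u-u''$ therefore equals $p+q$, $q$ and $3pq$. The values $u(x_\theta)$ are $1$, $\theta$ and $c(\theta)$.
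\end{proof}

We can now state the second main result.

\begin{theorem}\label{thm:play}
Let Assumptions \ref{ass:reg} and \ref{ass:cross} hold. For each $h$, let $(\htau,\hsi)$ be any backward induction equilibrium. Let $\cA\in\Filt_\rho$ be contained in $\cR\cap\{\kappa\ne0\}$. Then the following hold as $h\to0$.

\noindent(i) The variables $h^{-2/3}(\htau\wedge\hsi-\rho)\I_\cA$ are bounded in probability, and
\[
\P(\cA,\ \hsi<\htau)\to\E(\theta\,\I_\cA),\qquad\P(\cA,\ \htau<\hsi)\to\E\big((1-\theta)\I_\cA\big).
\]
(ii) Suppose that $\lambda>0$ on $\cA$, and put $\widehat x=D_{\htau\wedge\hsi}/(\ell h^{1/3})$. For every bounded continuous function $\chi$,
\begin{align*}
\E\big(\chi(\widehat x)\I_{\cA\cap\{\hsi<\htau\}}\big)&\to\E\Big(\I_\cA\int_\R\chi\,q_\theta\varphi_\theta\Big),\\
\E\big(\chi(\widehat x)\I_{\cA\cap\{\htau<\hsi\}}\big)&\to\E\Big(\I_\cA\int_\R\chi\,p_\theta\varphi_\theta\Big).
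\end{align*}
If $\lambda<0$ on $\cA$, the same holds with the players exchanged and $1-\theta$ in place of $\theta$.

\noindent(iii) If $\sup_t1/\Lambda_t$ has finite moments of all orders, then
\[
h^{-1/3}\,\P(\cA,\ \htau=\hsi<T)\to\E\Big(\frac{\kappa}{3\lambda}\,\I_\cA\Big).
\]
\end{theorem}

\begin{proof}
By symmetry we may assume that $\lambda>0$ on $\cA$. We work with conditional probabilities given $\Filt_T$, which average over the coin tosses only.

\emph{Step 1: reductions.} Under the hypothesis of (iii), Lemma \ref{lem:one}(ii), its symmetric version and Lemma \ref{lem:delay} give $p^h_t\wedge q^h_t\le N\ep$. Hence
\begin{gather}\label{eq:tie}
p^h_tq^h_t\le N\ep\,\big(1-(1-p^h_t)(1-q^h_t)\big).
\end{gather}
So the conditional probability of a tie in any set of dates before $T$ is at most $N\ep$ times the conditional probability that the game ends in that set. All conditional quantities in the theorem are therefore dominated by $N$, and we may discard events of arbitrarily small probability.

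In particular we may assume that $\lambda,a_\rho\in[2\eta,1/\eta]$ and $\theta\in[\eta,1-\eta]$ on $\cA$. We use the notation of Section \ref{sec:layer} with this $\eta$ and a fixed level $n$. On $\cA$ the event $\cE$ occurs for small $h$. Since $x_\theta\le3/\eta$, we can take $n$ so large that $n/\ell\ge x_\theta$ on $\cA$.

On $\cA$ the variable $\iota=\inf_{t<\rho}\min\{\Theta_t,1-\Theta_t\}$ is positive. Take $N$ from \eqref{eq:apriori}. On $\cA\cap\{\iota n>N\}$ and for small $h$, we have $X<V^h<Y$ at all dates before $\beta$. By Lemma \ref{lem:one}(i), nobody stops at these dates. Since $\P(\cA,\,\iota n\le N)\to0$ as $n\to\infty$, it suffices to prove the theorem, for each large $n$, for the play started at $\beta$.

\emph{Step 2: the stopping probabilities.} Fix $M$ and put $\nu=\delta/\lambda_h$. In this step and the next we work on $\cA$. By Proposition \ref{prop:layer},
\[
(V^h_t-X_t)/\delta-w_\theta(x_t)\to0
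\]
in probability, uniformly over the dates of $[\beta,\gamma_M)$. The maximum of $|x_t|$ over these dates is bounded in probability, and $w_\theta>0$. So $V^h>X$ at all these dates, except on an event whose probability tends to zero. Lemma \ref{lem:one} now gives, in probability:
\begin{itemize}
\item $p^h_t/\nu-p_\theta(x_t)\to0$, uniformly over these dates;
\item $q^h_t/\nu-q_\theta(x_t)\to0$, uniformly over those dates at which $|x_t-x_\theta|$ exceeds a given positive number;
\item $\max_tq^h_t/\nu$ stays bounded.
\end{itemize}

\emph{Step 3: the limit in the window.} The vector $\zeta=\I_\cA\,(1,\theta,\lambda,a_\rho)$ is bounded and $\Filt_\rho$-measurable. Brownian martingales are continuous and $\beta\to\rho$, so $\E(\zeta\,|\,\Filt_\beta)\to\zeta$. Since $W^h$ is independent of $\Filt_\beta$, it is asymptotically independent of $\zeta$.

Assign the time $s=j\nu$ to the date $\beta+jh$. We have $a_hh/\delta^2=2\nu$. By \eqref{eq:dds}, the path $(x_t)$ then converges in law, jointly with $\zeta$, to
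\[
\mathsf x_s=n/\ell+\sqrt2\,W'_s,\qquad 0\le s\le M':=M\ell/\lambda,
\]
where $W'$ is a Brownian motion independent of $\zeta$.

Let $\Pi_t=\prod_{\beta\le r<t}(1-p^h_r)(1-q^h_r)$ be the conditional probability that nobody stops before $t$, and let $\pi$ be as in Lemma \ref{lem:green}. The process $\mathsf x$ spends no time at $x_\theta$. So Step 2 and the convergence of Riemann sums give the following limits in law, where the sums run over the dates of $[\beta,\gamma_M)$:
\begin{align*}
\sum_t\chi\big(D_t/(\ell\ep)\big)\,q^h_t(1-p^h_t)\,\Pi_t&\to\int_0^{M'}(\chi q_\theta)(\mathsf x_s)\,\pi_s\,ds,\\
\sum_t\chi\big(D_t/(\ell\ep)\big)\,p^h_t(1-q^h_t)\,\Pi_t&\to\int_0^{M'}(\chi p_\theta)(\mathsf x_s)\,\pi_s\,ds,\\
\ep^{-1}\sum_tp^h_tq^h_t\,\Pi_t&\to\frac{\ell}{\lambda}\int_0^{M'}(p_\theta q_\theta)(\mathsf x_s)\,\pi_s\,ds,\\
\Pi_{\gamma_M}&\to\pi_{M'} .
\end{align*}
The expectations converge as well, by the domination in Step 1. For the third line this uses the hypothesis of (iii).

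\emph{Step 4: removing the window.} By recurrence, $\pi_{M'}\to0$ as $M\to\infty$. The dates from $\gamma_M$ onwards contribute at most $\|\chi\|_\infty\Pi_{\gamma_M}$ in (ii), and by \eqref{eq:tie} at most $N\Pi_{\gamma_M}$ in (iii). Letting $M\to\infty$ and applying Lemma \ref{lem:green} proves (ii) and (iii). Taking $\chi=1$ gives the two limits in (i).

Finally, $\mathsf x$ enters $(-\infty,0)$ in finite time. So, for large $M$ and small $h$, both $\rho$ and $\htau\wedge\hsi$ lie in $[\beta,\gamma_M]$ outside an event of small probability. This interval has length at most $Mh^{2/3}+h$, which proves the first assertion of (i).
\end{proof}

\section{Diffusion Payoffs}\label{sec:diff}

Part (iii) of Assumption \ref{ass:cross} refers to the value process. We now show that, for diffusions, it follows from conditions on the data. Let
\[
dS_t=b(t,S_t)\,dt+\Sigma(t,S_t)\,dW_t
\]
in $\R^d$, where $b$ and $\Sigma$ are Lipschitz on $[0,T]\times\R^d$, and let $\cL$ be the generator of $(t,S_t)$. Let
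\[
X_t=f(t,S_t),\qquad Y_t=g(t,S_t),\qquad Z_t=z(t,S_t),\qquad\xi=\psi(S_T).
\]
We assume that these four functions are locally Lipschitz with derivatives of polynomial growth, and that $X_0<Y_0$. We also assume that $f\wedge(g\vee z)\le\psi\le g\vee(f\wedge z)$ at time $T$.

\begin{proposition}\label{prop:diff}
Let $\cC=\{f=g\}\subseteq[0,T]\times\R^d$. Suppose that, in a neighbourhood of $\cC$, the functions $f$ and $g$ agree with $C^3$ functions whose derivatives have polynomial growth. Suppose that $\Sigma$ is invertible and $\nabla_x(g-f)\ne0$ at every point of $\cC$. Then Assumptions \ref{ass:reg} and \ref{ass:cross} hold, and so Theorems \ref{thm:value} and \ref{thm:play} apply.
\end{proposition}

\begin{proof}
For $s\le t\le T$ we have $\osc(s,t)\le N\big(t-s+\sup_{s\le u\le t}|S_u-S_s|\big)$. Assumption \ref{ass:reg} follows from Kolmogorov's criterion and the conditional Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. Part (ii) of Assumption \ref{ass:cross} follows from It\^o's formula.

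On $\{D_T=0\}$ the matrix $\Sigma(t,S_t)$ is invertible for $t$ near $T$. On the event that this matrix is invertible during a time set of positive measure, the law of $S_T$ is absolutely continuous, by the theorem of Bouleau and Hirsch \cite[Theorem 2.3.1]{Nu}. The section of $\cC$ at $T$ is Lebesgue-null. Hence $\P(D_T=0)=0$, which gives part (i).

We turn to part (iii). There is a continuous function $v$ such that $V_t=v(t,S_t)$ for every starting point of the diffusion. This is proved in \cite{HH} for separated payoffs, and extends by uniform approximation as in Proposition \ref{prop:known}. Put $u=v-f$ and $\phi=g-f$. It suffices to show that $u/\phi$ has a limit within $\{\phi>0\}$ at each point $(t_0,x_0)\in\cC$ with $0<t_0<T$.

Let $Q_r$ be the part of $\{\phi>0\}$ in the open ball of radius $r$ around $(t_0,x_0)$. There are constants $C,c_0>0$ such that, for small $r$, we have on $Q_r$
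\[
|\cL f|+|\cL g|\le C,\qquad \phi\le Cr,\qquad|\Sigma^\top\nabla_x\phi|^2\ge c_0 .
\]
Start the diffusion at $(t,x)\in Q_r$ and let $\zeta$ be the exit time from $Q_r$. The function $\phi(Cr-\phi)$ is non-negative on $\overline Q_r$, and for small $r$
\[
\cL\big(\phi(Cr-\phi)\big)=(Cr-2\phi)\cL\phi-|\Sigma^\top\nabla_x\phi|^2\le-c_0/2 .
\]
Therefore $\E_{t,x}(\zeta-t)\le2Cr\,\phi(t,x)/c_0$.

By Tanaka's formula, $\int\I_{\{I=0\}}\,dI$ is non-decreasing for every non-negative continuous semimartingale $I$. Applied to $V-X$ and $Y-V$, this gives $dK^\pm\le C\,dt$ before $\zeta$. So the drift of $V-X$ is bounded by $3C$. With $u_r(t,x)=\E_{t,x}\,u(\zeta,S_\zeta)$ we obtain
\begin{gather}\label{eq:replace}
|u-u_r|\le C'r\,\phi\quad\text{on }Q_r,
\end{gather}
where $C'$ does not depend on $r$.

The function $u_r$ is a classical solution of $\cL u_r=0$ in $Q_r$. By \eqref{eq:replace} and $0\le u\le\phi$, it vanishes continuously on $\cC$. Take $\phi$ as one of the space coordinates. By boundary Schauder regularity \cite[Chapter IV]{LSU}, the spatial gradient of $u_r$ is continuous up to $\cC$ near $(t_0,x_0)$. Thus $u_r/\phi$ has a limit at that point. By \eqref{eq:replace}, the oscillation of $u/\phi$ there is at most $2C'r$. Letting $r\to0$ completes the proof.
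\end{proof}

\begin{example}
(i) Let $d=1$, $y>0$ and $\theta\in(0,1)$, and take
\[
X=0,\qquad Y=y+W,\qquad Z=1+Y^+,\qquad\xi=\theta Y_T^+ .
\]
Then $A=0$, $B=Y^+$ and $V=\theta Y^+$. Also $\Tstar=\Sstar=\{\rho\}$ and $\Lambda=1$. With $\P(\rho<T)=\P(|W_T|>y)$, Theorems \ref{thm:value} and \ref{thm:play} give
\begin{gather*}
V^h_0-\theta y\sim(h/2)^{1/3}c(\theta)\,\P(\rho<T),\\
\P(\hsi<\htau\,|\,\rho<T)\to\theta,\qquad\P(\htau=\hsi<T\,|\,\rho<T)\sim\tfrac13(h/2)^{1/3}c(\theta).
\end{gather*}
In continuous time, an approximate equilibrium of the kind built in \cite{LS} lets the max-player stop at $\rho$ and the min-player stop after a short random delay. At the crossing the min-player then never stops first. The grid equilibria select a different outcome.

\noindent(ii) In Proposition \ref{prop:diff}, suppose that $f$ and $g$ are $C^3$, that $\cL f>0>\cL g$ on $\{f\le g\}$, and that $z>f$ on $\cC$. Before $\rho$ each player gains by waiting a little, so $\P(\cR)=1$. The functions $v-f$ and $g-v$ are then positive supersolutions of $\cL u=0$ in $\{f<g,\ t<T\}$, and Hopf's lemma gives $0<\theta<1$. Hence $\Gamma=\E(\kappa)>0$ whenever $\P(\rho<T)>0$, and Theorem \ref{thm:play} applies with $\cA=\{\rho<T\}$.
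\end{example}

\end{document}
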